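# The Price of Freezing the Inference Process in Diffusion-Based Generative Models

Claude

*Autonomous unpublished manuscript*

**Abstract.** Score matching maximizes an evidence lower bound (ELBO) whose inference SDE is fixed in advance. We determine what this restriction can cost when the networks must be efficient. We construct a normalizing flow with two coupling layers whose log-likelihood exceeds that of white noise by any prescribed number of bits per dimension. A pair of generative and inference SDEs of polynomial size attains this likelihood with no variational gap. Yet if one-way functions exist, every polynomial-size score network recovers at most an $\varepsilon$ fraction of the excess under every linear inference SDE, even one tuned to the data. Every fixed nonlinear inference SDE of polynomial size with nondegenerate noise fails in the same way on a suitable flow. The assumption is necessary: without one-way functions, ordinary score matching is nearly tight for every efficiently samplable, regular density. In a black-box model we prove an unconditional exponential separation against all frozen encoders, for which $N$ queries buy only $O(\log N)$ nats.

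## 1 Introduction

A latent-variable model is trained through two processes, one that generates data and one that infers how the data were generated. Diffusion models fix the second to be a simple noising process (Sohl-Dickstein et al., 2015; Ho et al., 2020; Song et al., 2021a). Huang et al. (2021) derived an ELBO for an arbitrary pair of generative and inference SDEs, and identified score matching as the maximization of this bound with the inference SDE held fixed. Their framework also allows the inference SDE to be learned.

If the score network may be any function, learning the inference SDE is unnecessary, because the true score already makes the bound tight. For networks of limited size this argument fails. A distribution may be easy to sample and to evaluate while its noisy versions are hard to denoise. One could still hope to repair each such example with a better noise schedule, or to find one nonlinear noising process that works for all of them.

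In this paper we show that neither repair works. We construct a flow whose likelihood is attained exactly by an efficient pair of SDEs (Section 3). Assuming one-way functions, we prove that with a linear inference SDE, or with a nondegenerate nonlinear one fixed beforehand, efficient networks can barely improve on the ELBO of a model that outputs white noise (Section 4). We then prove the converse, so that efficient score matching can always attain the optimal likelihood *if and only if* one-way functions do not exist (Section 5). Finally, treating the layers of the flow as black boxes, we obtain an exponential lower bound for every frozen encoder, in continuous or discrete time (Section 6). Proofs are in the appendices.

**Notation:** $Y_s$ is the inference process and $X_t$ the generative process, both on $[0,1]$. The data density is $q$, and $\gamma$ is the standard Gaussian density. Logarithms are natural. $C$ is an absolute constant that may change between occurrences. Asymptotic notation refers to $d\to\infty$ with the parameters $\varepsilon,b,A$ of Section 3 fixed, and is uniform over models. All circuits are non-uniform.

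## 2 Background

A *model* is a triple $(f,g,a)$, with inference and generative SDEs
$$dY=f(Y,s)\,ds+g(s)\,dB_s,\qquad dX=(ga-f)(X,1-t)\,dt+g(1-t)\,dB'_t,\quad X_0\sim\gamma .$$
If $p$ is the density of $X_1$, the bound of Huang et al. (2021) reads
$$\log p(x)\ \ge\ \mathcal E(x):=\mathbb E\Big[\log\gamma(Y_1)-\int_0^1\Big(\tfrac12|a|^2+\nabla\!\cdot(ga-f)\Big)ds\ \Big|\ Y_0=x\Big].\tag{1}$$
We compare the ELBO with white noise and with the truth:
$$\mathrm{Gain}=\mathbb E_q[\mathcal E-\log\gamma],\qquad \mathrm{Deficit}=\mathbb E_q[\log q-\mathcal E].$$
These sum to $D_{\rm KL}(q\|\gamma)$. The deficit is $D_{\rm KL}(q\|p)$ plus the average variational gap.

By *standard inference* we mean the Ornstein–Uhlenbeck process $f=-\omega x$, $g=\sqrt{2\omega}$, with rate $\omega=d$. Let $q_s$ be the density of $Y_s$ when $Y_0\sim q$. If $q$ has finite Fisher information and second moment, de Bruijn's identity and integration by parts give
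$$\mathrm{Deficit}=D_{\rm KL}(q_1\|\gamma)+\frac12\int_0^1\mathbb E\,|a(Y_s,s)-g\nabla\log q_s(Y_s)|^2\,ds .\tag{2}$$
The integral is the score matching loss of the network $a/g$.

**Definition (Size and regularity).** Let $S\ge1$.

- A function on $\mathbb R^d\times[0,1]$ is *$S$-smooth* if it is $C^2$, and it and its derivatives up to order two are bounded in norm by $S(1+|x|)$.
- It has *size $S$* if, in addition, for every integer $J\ge2$ a Boolean circuit with $SJ$ gates computes it within $1/J$ at the points of $J^{-1}\mathbb Z^{d+1}$ in its domain with norm at most $J$.
- A model is *$S$-regular* for $q$ if $a$ is $S$-smooth, $f$ and $g$ are measurable, $f$ is $C^1$ in $x$ with $|f|,\|\nabla f\|\le S(1+|x|)$, $\|g\|\le S$, and $\mathbb E|Y_s|^8\le S^8$ for all $s$ when $Y_0\sim q$.

Thus any architecture that can be evaluated in polynomial time and has polynomially bounded derivatives has polynomial size.

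A polynomial-size circuit family $F_\ell$ on $\{0,1\}^\ell$ is *one-way* if no polynomial-size family inverts it on a uniform input with inverse-polynomial probability for all large $\ell$. This is the "infinitely often" notion. We use two classical results.

- **(F1)** (Håstad et al., 1999.) If one-way functions exist, then for every polynomial output length there is a polynomial-size generator with $\ell$ seed bits that no polynomial-size family distinguishes from uniform bits with inverse-polynomial advantage for all large $\ell$.
- **(F2)** (Impagliazzo and Luby, 1989.) If they do not exist, then for every polynomial-size family $F_\ell$ and every $c$ there are polynomial-size randomized circuits $I_\ell$ with the following property. For uniform $U$ and all large $\ell$, the pairs $(U,F_\ell(U))$ and $(I_\ell(F_\ell(U)),F_\ell(U))$ are within $\ell^{-c}$ in total variation.

Our question is: *if some efficient model has no deficit, how small can the deficit be made with the inference process frozen?*

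## 3 A two-layer flow with a tight ELBO

Fix $\varepsilon\in(0,1)$ and integers $b,A\ge1$. Put
$$\delta=2^{-b},\quad \ell=\lfloor\varepsilon d/8\rfloor,\quad n=d-2\ell,\quad K=n\log(1/\delta),\quad \kappa=d^{-3},$$
and choose a rational *cell width* $\eta\in[d^{-A},\varepsilon\delta/16]$. Then $n\ge 3d/4$ and $\ell\log2\le\varepsilon K/6$.

Write $x=(r,k)$, with $r\in\mathbb R^n$ and $k=(k_1,\dots,k_\ell)\in(\mathbb R^2)^\ell$. Let $\mathrm{cell}(r)=\lfloor r/\eta\rfloor\in\mathbb Z^n$, and let $\mathrm{sgn}(k)\in\{0,1\}^\ell$ record the signs of the first coordinates $k_{j1}$. The flow depends on two tables,
$$G:\{0,1\}^\ell\to\mathcal S:=\{m\in\mathbb R^n:\ \big||m|^2-(1-\delta^2)n\big|\le d^{2/3}\},\qquad H:\mathbb Z^n\to\{0,1\}^\ell .$$

Let $\chi:\mathbb R\to[0,1]$ be a fixed, smooth, efficiently computable function that equals $0$ on $(-\infty,\frac12]$ and $1$ on $[1,\infty)$. We turn the tables into smooth functions:
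$$m(w)=G(\mathrm{sgn}\,w)\,\chi(d^2+1-|w|^2)\prod_{j}\chi\Big(\frac{|w_{j1}|}{\kappa}\Big),\qquad \theta(r)=\pi H(\mathrm{cell}\,r)\prod_i\chi\Big(\frac{\mathrm{dist}(r_i/\eta,\mathbb Z)}{\kappa}\Big).$$
The data density $q$ is the law of $(r,k)$, where $(z,w)\sim\gamma$ and
$$r=\delta z+m(w),\qquad k_j=\mathrm{Rot}(\theta_j(r))\,w_j .\tag{3}$$
These are two coupling layers (Dinh et al., 2017). The first concentrates $r$ around a center selected by the signs of $w$. The second masks those signs with a hash of $r$. It preserves volume and $|k|=|w|$, so the ratio $\rho=q/\gamma$ satisfies
$$\log\rho(x)=K+\tfrac12(|r|^2-|z|^2),\qquad D_{\rm KL}(q\|\gamma)=K+O(d^{2/3}).\tag{4}$$
The best possible gain is therefore about $b$ bits for each of the $n$ coordinates of $r$.

The cutoffs are inactive on the set
$$\Omega=\{x:\ |r|,|k|\le d,\ \ |k_{j1}|\ge\kappa\ \ \forall j,\ \ \mathrm{dist}(r_i/\eta,\mathbb Z)\ge\kappa\ \ \forall i\}.$$
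A union bound over coordinates gives $q(\Omega)=1-O(d^{-2})$. Let $\varphi_m$ be the Gaussian density with mean $(m,0)$ and covariance $\mathrm{diag}(\delta^2I_n,I_{2\ell})$. Then
$$q(x)=\varphi_{G(\mathrm{seed}(x))}(x)\ \text{ on }\Omega,\qquad \mathrm{seed}(x):=\mathrm{sgn}(k)\oplus H(\mathrm{cell}\,r).\tag{5}$$

**Theorem 1 (Learned inference is tight).** For every constant scalar $g\in(0,d]$ there is a $(d/\eta)^C$-regular model with $\mathcal E(x)=\log p(x)=\log q(x)$ for all $x$. Evaluating $f$ and $a$ at a point takes one lookup in each table. If $G$ and $H$ have polynomial-size circuits, then $f$ and $a$ have polynomial size.

## 4 Linear and fixed inference SDEs

Let $\nu$ be a law on $\mathcal S$ within $W_2$ distance $d^{-2}$ of $\mathcal N(0,(1-\delta^2)I_n)$. Since $\mathrm{TV}(\varphi_m,\varphi_{m'})\le|m-m'|/\delta$,
$$\mathrm{TV}\Big(\int\varphi_m\,\nu(dm),\ \gamma\Big)=O(d^{-2}).\tag{6}$$
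In this section $\nu$ is sampled from fair bits by a polynomial-size circuit. To build one, round the Gaussian coordinates and replace the rare outputs outside $\mathcal S$ by a fixed rational point of $\mathcal S$.

Call $G$ *$S'$-pseudorandom* if no circuit with $S'$ gates distinguishes $G(u)$, for uniform $u$, from a sample of $\nu$ with advantage above $1/d$. Composing the sampler for $\nu$ with a pseudorandom generator produces such tables.

**Theorem 2 (Frozen inference loses almost everything).** For all large $d$ there is a table $H$, computed by a polynomial-size circuit, with the following property. Let $G$ be $(Sd/\eta)^C$-pseudorandom. Consider any model that is $S$-regular for $q$, in which $a$ has size $S$, and such that either

1. the inference SDE is linear, $f(x,s)=F(s)x$, with arbitrary matrix functions $F$ and $g$; or
2. $f$ has size $S_0$ and $\|g\|,\|g^{-1}\|\le S_0$, where $S_0^3d^2\eta\le1$.

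Then
$$\mathrm{Gain}\le\varepsilon K,\qquad \mathrm{Deficit}\ge(1-\varepsilon)K-O(d^{2/3}).$$

**Remark 1 (Scope).** In case 1, a single distribution defeats all linear inference SDEs. The matrices may depend on $G$ and $H$, the noise may be singular, and $\eta$ may be a constant. In case 2, any polynomial $S_0$ is covered by taking $A$ large and $\eta=d^{-A}$.

Under the usual, almost-everywhere notion of one-way function, the conclusion holds for every polynomial $S$ and all large $d$. With an exponentially secure generator it holds for $S=2^{cd}$ with some $c>0$, while Theorem 1 still needs only polynomial size.

**Remark 2 (Score matching versus maximum likelihood).** Take standard inference. Theorem 1 with $g=\sqrt{2\omega}$ provides a generative drift $\mu$ whose output is exactly $q$. It is the plug-in reverse SDE of the polynomial-size network $a=(\mu+f)/g$, with time reversed in $\mu$. So the model class is well specified, and the population maximizer of the likelihood generates $q$.

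The score matching loss hardly registers this. The network $a=-gx$ ignores the data and outputs white noise. Its gain is $0$, so its loss (2) is within a factor $(1-\varepsilon)^{-1}+o(1)$ of the best that any polynomial-size network achieves.

The proof finds a time at which the inference process has removed only a small fraction of the information about the center $G(u)$, but has already erased the seed $u$. From then on the data look like white noise to every efficient network. The following lemma provides the erasure, uniformly over Gaussian posteriors.

**Lemma 1 (Gaussian uncertainty hides the seed).** For large $d$ there is a polynomial-size table $H$ with the following property. Let $x$ be any Gaussian vector with covariance $\Lambda\preceq I$, possibly singular, whose $r$-block has at least $\varepsilon n/4$ eigenvalues that are $\ge64\eta^2/\varepsilon$. Then for every $u\in\{0,1\}^\ell$,
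$$\Pr[x\in\Omega,\ \mathrm{seed}(x)=u]\le5\cdot2^{-\ell}.$$

## 5 When score matching is enough

Call a sequence of densities on $\mathbb R^d$ *efficient* if its Fisher information and eighth moment are polynomially bounded and, for every $c$, polynomial-size circuits sample it within $W_2$ distance $d^{-c}$. The flow (3) with polynomial-size tables is efficient. In the next theorem all models are $\mathrm{poly}(d)$-regular, and $a$ has polynomial size and may depend on the data.

**Theorem 3 (Characterization).** The following are equivalent.

1. One-way functions do not exist.
2. For every efficient sequence and every $c$, standard inference admits $\mathrm{Deficit}\le d^{-c}$ for all large $d$.
3. For every efficient sequence, some linear inference SDE admits $\mathrm{Deficit}=o(d)$.
4. There is a single sequence of inference SDEs, with $f$ of polynomial size and $\|g\|,\|g^{-1}\|$ polynomially bounded, that admits $\mathrm{Deficit}=o(d)$ for every efficient sequence.

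There is thus no intermediate worst case. Either plain score matching can come within $d^{-c}$ nats of the optimal likelihood on all efficient data, or it can miss an arbitrarily large number of bits per dimension, whichever linear noising process is used.

## 6 Arbitrary frozen encoders

In case 2 of Theorem 2 the cells shrink as $S_0$ grows. We now remove this dependence, the nondegeneracy of the noise and the cryptographic assumption, by counting queries instead of gates.

Let the entries of $G$ be independent, with law $\nu=\mathcal N(0,(1-\delta^2)I_n)$ conditioned on $\mathcal S$. This law also satisfies (6). Let the entries of $H$ be independent and uniform. Algorithms see the tables only by querying entries, and all other computation is free. A data sample costs two queries.

A *hierarchical VAE with a frozen encoder* is the output of a randomized training procedure that may query the tables. It has three parts:

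- an encoder, which is any Markov kernel from $x$ to variables $\zeta_L,\dots,\zeta_0$ in standard Borel spaces that together determine $x$;
- a prior for $\zeta_L$;
- a decoder, which at step $i=L,\dots,1$ reads $\zeta_L,\dots,\zeta_i$, queries the tables, and then specifies a law for $\zeta_{i-1}$.

The encoder and the prior make no queries after training. The definition includes Gaussian and masked diffusions, and autoregressive models in any order.

Let $P$ be the joint law of the $\zeta_i$ under the prior and decoder. Let $Q$ and $\Gamma$ be their laws under the encoder when $x\sim q$ and $x\sim\gamma$. The expected ELBO minus $\mathbb E_q\log\gamma$ is $\mathrm{Gain}=\mathbb E_Q\log(dP/d\Gamma)$. Here $dP/d\Gamma$ is the product of the conditional density ratios, with singular parts discarded.

**Theorem 4 (Logarithmic return on computation).** Expectations below are over the tables and the training, and $d$ is large.

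(a) If training and one decoding pass make at most $N\le2^\ell/d^2$ queries in total, then
$$\mathbb E\,\mathrm{Gain}\le2\log N+\log L+4n\eta/\delta+O(\log d).$$

(b) Suppose training makes at most $N$ queries and returns an $S$-regular model $(f,g,a)$. Suppose $f$ and $g$ make no further queries, and each evaluation of $a$ makes at most $N$. If $N(Sd)^C\le2^\ell$, then
$$\mathbb E\,\mathrm{Gain}\le2\log N+C\log(Sd)+4n\eta/\delta\le\varepsilon K .$$

(c) For $1\le j\le\ell$, some frozen encoder with $L=1$ and $N=2^j+1$ has $\mathbb E\,\mathrm{Gain}\ge(j-2)\log2$.

**Remark 3 (Exponential separation).** When the inference drift may query the tables, two queries per evaluation give the full gain, by Theorem 1. When it may not, $2^{cd}$ queries per evaluation give at most an $\varepsilon$ fraction. This holds at constant cell width and for exponentially large $S$. For $\eta=\delta/d$ and $L=\mathrm{poly}(d)$, parts (a) and (c) show that the optimal gain is $\Theta(\log N)$ throughout $d\le N\le2^\ell/d^2$.

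## 7 Related work

**Likelihood bounds and learned inference.** The link between score matching and likelihood is due to Huang et al. (2021) and Song et al. (2021b). Dupuis et al. (2026) study how to tighten the resulting bound. Kingma et al. (2021) show that the continuous-time ELBO depends on a scalar noise schedule only through its endpoints. Singhal et al. (2023) learn multivariate linear inference processes, and Zhang and Chen (2021), Kim et al. (2022) and Bartosh et al. (2024) learn nonlinear ones. Theorems 1 and 2 separate these two approaches. Theorem 1 itself uses the familiar conversion of an ODE into an SDE with the same marginals.

**Hardness of denoising.** The closest negative results are those of Ghio et al. (2024), who identify phase transitions that obstruct diffusion and autoregressive samplers, and Montanari and Vu (2025). The latter show, under an information–computation conjecture, that an easily sampled distribution can have an intractable denoiser. These works concern specific noising processes. Our bounds hold over whole classes of processes, apply to data with a tractable exact likelihood, and rest on an assumption that is also necessary.

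Song (2024) proves that a score can be hard to *learn*, whereas here no small network exists. Gupta et al. (2024) use one-way functions to rule out posterior sampling. The preprint arXiv:2612.27425 gives a statistical separation between density and score estimation.

**Prediction and compression.** Vadhan and Zheng (2012) relate pseudoentropy to the hardness of prediction. Mazor et al. (2026) relate autoregressive models to monotone compression, and use (F2) to turn general compression schemes into such models when one-way functions do not exist. The implication $1\Rightarrow2$ of Theorem 3 is a diffusion counterpart of their argument.

**All-or-nothing transforms.** The flow (3) is a continuous relative of the OAEP transform (Bellare and Rogaway, 1994), which Boyko (1999) analyzed with random oracles as an all-or-nothing transform in the sense of Rivest (1997). Canetti et al. (2000) combine statistical hiding with a pseudorandom generator. The use of limited independence and a union bound in Lemma 1 follows Trevisan and Vadhan (2000).

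## 8 Conclusion and Discussion

Freezing the inference process can cost almost all of the likelihood that an efficient model could certify. For linear processes, and for fixed nondegenerate ones, this happens exactly when one-way functions exist. In the black-box model it happens for every frozen encoder.

These are worst-case results about representation. We give no algorithm for finding the inference SDE of Theorem 1 from samples, and we do not claim that natural data resemble (3). The lower bounds concern the ELBO; as Remark 2 shows, a good sampler can exist while the ELBO fails to recognize it. It remains open whether case 2 of Theorem 2 holds at constant cell width under a standard cryptographic assumption.

## References

- Bartosh, Vetrov and Naesseth (2024). Neural flow diffusion models. *NeurIPS*.
- Bellare and Rogaway (1994). Optimal asymmetric encryption. *EUROCRYPT*.
- Boyko (1999). On the security properties of OAEP as an all-or-nothing transform. *CRYPTO*.
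- Canetti, Dodis, Halevi, Kushilevitz and Sahai (2000). Exposure-resilient functions and all-or-nothing transforms. *EUROCRYPT*.
- Dinh, Sohl-Dickstein and Bengio (2017). Density estimation using Real NVP. *ICLR*.
- Dupuis, Farghly, Haddouche, Durmus and Simsekli (2026). Tightening the score matching gap for diffusion models. arXiv:2607.04442.
- Ghio, Dandi, Krzakala and Zdeborová (2024). Sampling with flows, diffusion, and autoregressive neural networks from a spin-glass perspective. *PNAS*.
- Gupta, Jalal, Parulekar, Price and Xun (2024). Diffusion posterior sampling is computationally intractable. *ICML*.
- Håstad, Impagliazzo, Levin and Luby (1999). A pseudorandom generator from any one-way function. *SIAM J. Comput.*
- Ho, Jain and Abbeel (2020). Denoising diffusion probabilistic models. *NeurIPS*.
- Huang, Lim and Courville (2021). A variational perspective on diffusion-based generative models and score matching. *NeurIPS*.
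- Impagliazzo and Luby (1989). One-way functions are essential for complexity based cryptography. *FOCS*.
- Kim, Na, Kwon, Lee, Kang and Moon (2022). Maximum likelihood training of implicit nonlinear diffusion models. *NeurIPS*.
- Kingma, Salimans, Poole and Ho (2021). Variational diffusion models. *NeurIPS*.
- *Learning a distribution can be exponentially easier than learning its score* (2026). arXiv:2612.27425.
- Mazor, Morgan and Pass (2026). Language modeling is monotone compression. arXiv:2610.11031.
- Montanari and Vu (2025). Computational bottlenecks for denoising diffusions. Preprint.
- Rivest (1997). All-or-nothing encryption and the package transform. *FSE*.
- Singhal, Goldstein and Ranganath (2023). Where to diffuse, how to diffuse, and how to get back. *ICLR*.
- Sohl-Dickstein, Weiss, Maheswaranathan and Ganguli (2015). Deep unsupervised learning using nonequilibrium thermodynamics. *ICML*.
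- Song, M. J. (2024). Cryptographic hardness of score estimation. *NeurIPS*.
- Song, Y., Sohl-Dickstein, Kingma, Kumar, Ermon and Poole (2021a). Score-based generative modeling through stochastic differential equations. *ICLR*.
- Song, Y., Durkan, Murray and Ermon (2021b). Maximum likelihood training of score-based diffusion models. *NeurIPS*.
- Trevisan and Vadhan (2000). Extracting randomness from samplable distributions. *FOCS*.
- Vadhan and Zheng (2012). Characterizing pseudoentropy and simplifying pseudorandom generator constructions. *STOC*.
- Zhang and Chen (2021). Diffusion normalizing flow. *NeurIPS*.

## Appendix A. The ELBO as a likelihood ratio

Fix an $S$-regular model and a partition $0=s_0<\dots<s_L=1$ of mesh $h$. Write $a_i=a(Y_{s_i},s_i)$, and let $\Delta s_i,\Delta B_i,\Delta Y_i$ be the increments over $[s_{i-1},s_i]$. Define
$$W(x,B)=\gamma(Y_1)\exp\Big(\int_0^1\nabla\!\cdot f\,ds-\sum_{i=1}^L\big(a_i\cdot\Delta B_i+\tfrac12|a_i|^2\Delta s_i\big)\Big).\tag{7}$$
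Let $P$ be the following law of $(x,B)$. Draw $Y_1\sim\gamma$. For $i=L,\dots,1$, draw the increments of $B$ on $[s_{i-1},s_i]$ as those of a Brownian motion with drift $-a_i$, and solve the inference equation backward to obtain $Y_{s_{i-1}}$. Set $x=Y_0$.

**Lemma 2 (Discretization).** $W$ is the density of $P$ with respect to Lebesgue measure times Wiener measure. If $x\sim q$ and $B$ is an independent Brownian motion, then $|\mathbb E\log W-\mathbb E_q\mathcal E|\le(Sd)^C\sqrt h$.

*Proof.* For fixed $B$, the process $Y_s-\int_0^sg\,dB$ solves an ODE whose field is $C^1$ with linear growth. Hence $x\mapsto Y_1$ is a diffeomorphism with log-Jacobian $\int\nabla\cdot f\,ds$, as in the mixture-of-flows view of Huang et al. (2021). The vector $a_i$ is a function of $Y_1$ and the increments after $s_i$. The Cameron–Martin formula on each interval, followed by the change of variables from $Y_1$ to $x$, gives (7).

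Regularity gives $\|\Delta Y_i\|_{L^8}\le(Sd)^C\sqrt{\Delta s_i}$, and likewise on subintervals. Expand $a(\cdot,s_i)$ to first order at $Y_{s_{i-1}}$. The constant term is independent of $\Delta B_i$, so Itô's isometry gives
$$\mathbb E[a_i\cdot\Delta B_i]=\int_{s_{i-1}}^{s_i}\mathbb E\,\mathrm{tr}\big(\nabla a(Y_{s_{i-1}},s_i)\,g(s)\big)\,ds+\text{error}.$$
By Hölder's inequality, the drift part of $\Delta Y_i$ and the Taylor remainder contribute an error of at most $(Sd)^C\Delta s_i^{3/2}$. Replacing the arguments of $\nabla a$ by $(Y_s,s)$ costs the same amount, and so does replacing $|a_i|^2\Delta s_i$ by $\int|a|^2ds$. Since $\mathrm{tr}(\nabla a\,g)=\nabla\cdot(ga)$, summing over $i$ gives the claim. ∎

Let $Q$ and $\Gamma$ be the laws of $(x,B)$ with $x\sim q$ and $x\sim\gamma$, and put $M=dP/d\Gamma=W/\gamma(x)$. With $L=(Sd)^C$ steps, Lemma 2 gives
$$\mathrm{Gain}\le\mathbb E_Q\log M+1.\tag{8}$$

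**Lemma 3 (From tails to means).** Let $q$ be the flow (3), and let $M\ge0$ satisfy $\mathbb E_\Gamma M\le1$. Suppose $\log M\le U$, for a constant $U\ge0$, outside an event $E$ with $Q(E)\le\beta$. Then $\mathbb E_Q\log M\le U+O(d\sqrt\beta)+1$. The same holds after averaging over random tables and models.

*Proof.* On $E$, use $\log M\le\log\rho+M/\rho$. We have $\mathbb E_Q[M/\rho]=\mathbb E_\Gamma M\le1$. By (4), $\log\rho\le K+|r|^2/2$, which has $L^2(Q)$ norm $O(d)$. Apply Cauchy–Schwarz. ∎

## Appendix B. Proofs

### B.1 Proof of Theorem 1

Switch on the two layers one after the other. Put $\tau_1(t)=\chi(2t)$, $\tau_2(t)=\chi(t)$ and $\delta_t=1-(1-\delta)\tau_1$, and set
$$r=\delta_tz+\tau_1m(w),\qquad k_j=\mathrm{Rot}(\tau_2\theta_j(r))\,w_j .$$
This is a diffeomorphism for each $t$: from $(r,k)$ one recovers $w$ and then $z$. It is the identity at $t=0$ and equals (3) at $t=1$. Since $\tau_2=0$ while $r$ moves, its density $p_t$ and velocity field $v$ are
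$$p_t=\delta_t^{-n}\gamma(z,k),\qquad v^r=\tau_1'\,\big(m(w)-(1-\delta)z\big),\qquad v^{k_j}=\tau_2'\,\theta_j(r)\,\mathrm{Rot}(\pi/2)\,k_j .$$
With $t=1-s$, define
$$a=g\nabla\log p_t,\qquad f=-v+\tfrac12g^2\nabla\log p_t .$$

As a function of $(x,t)$, $m(w)$ vanishes for $|k|>d+1$, and its derivatives up to order three are bounded by $(d/\eta)^C$. So $a$ and $f$ are $(d/\eta)^C$-smooth. The tables are locally constant wherever the cutoffs are nonzero, so the formulas need one lookup in each. This also gives the size bound.

The generative drift is $ga-f=v+\frac12g^2\nabla\log p_t$. By the continuity equation, $p_t$ solves the Fokker–Planck equation of the generative SDE, and $p_{1-s}$ solves that of the inference SDE. The drifts are locally Lipschitz with linear growth, so these are the marginals. Hence $p=q$, and the moment condition holds.

Finally, $\partial_t\log p_t=-\nabla\cdot v-v\cdot\nabla\log p_t$. By Itô's formula, the drift of $\log p_{1-s}(Y_s)$ is
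$$\nabla\!\cdot v+\tfrac12g^2|\nabla\log p_t|^2+\tfrac12g^2\Delta\log p_t=\tfrac12|a|^2+\nabla\!\cdot(ga-f).$$
The martingale term has mean zero by linear growth. Integrating and comparing with (1) gives $\mathcal E(x)=\log q(x)$. ∎

### B.2 Proof of Lemma 1

*Each cell is unlikely.* Let $j=\lceil\varepsilon n/4\rceil\ge\ell$ and $\sigma^2=64\eta^2/\varepsilon$. Project $r$ onto $j$ eigendirections of variance at least $\sigma^2$. The projection has density at most $(2\pi\sigma^2)^{-j/2}$. A cell projects into a ball of radius $\eta\sqrt n/2$, whose volume is at most $(2\pi e\,\eta^2n/(4j))^{j/2}$. So every cell has probability at most $(e/64)^{j/2}\le4^{-\ell}$.

*One Gaussian.* Let $\mathcal C$ be the set of cells meeting $\{|r|\le d\}$, and put $H=0$ outside $\mathcal C$. On $\mathcal C$, let the values of $H$ be uniform and $t$-wise independent, with $t=d^3$. A random polynomial of degree less than $t$ over a binary field of size $2^{O(d\log d)}$, truncated to $\ell$ bits, has this property and has a polynomial-size circuit.

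Fix an admissible Gaussian and a seed $u$. For $c\in\mathcal C$ let
$$T_c=\Pr{}_x[\mathrm{cell}(r)=c,\ \mathrm{sgn}(k)=u\oplus H(c)].$$
These variables are $t$-wise independent, lie in $[0,4^{-\ell}]$, and have total mean at most $2^{-\ell}$. In the expansion of the $t$-th power of their sum, each successive index is either new or repeats one of fewer than $t$ earlier indices. Therefore
$$\mathbb E_H\Big(\sum_cT_c\Big)^t\le(2^{-\ell}+t4^{-\ell})^t\le(2\cdot2^{-\ell})^t .$$
By Markov's inequality, $\sum_cT_c\le4\cdot2^{-\ell}$ except with probability $2^{-t}$.

*All Gaussians.* Write $x=x_0+\Lambda^{1/2}\xi$ with $\xi\sim\gamma$. For large $d$, $\Pr[|\xi|>d]\le2^{-\ell}$. If $|x_0|>3d$, then $x\in\Omega$ forces $|\xi|>d$, and we are done.

Cover the remaining admissible pairs $(x_0,\Lambda^{1/2})$ by a net of admissible pairs, of radius $\kappa\eta/(4d)$ in the Euclidean and operator norms. It has $\exp(O(d^2\log d))$ elements. By a union bound, some $H$ satisfies the preceding bound for every net point and every seed.

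Couple $x$ with its net approximation $x'$ through the same $\xi$. If $x\in\Omega$ and $|\xi|\le d$, then $|x-x'|<\kappa\eta$, so $x'$ has the same cell and signs as $x$. The probability in the lemma is thus at most $4\cdot2^{-\ell}+2^{-\ell}$. ∎

### B.3 Proof of Theorem 2

Take $H$ from Lemma 1. For a $d\times n$ matrix $D$ with $\|D\|\le1$, define
$$\Sigma=I-(1-\delta^2)DD^\top,\qquad\psi_m=\mathcal N(Dm,\Sigma),\qquad\bar\psi=2^{-\ell}\sum_u\psi_{G(u)},\qquad K_*=-\tfrac12\log\det\Sigma .$$

**Step 1: choosing a cut.** We find a noisy state $Y_*$, an invertible linear image $V$ of it, and a matrix $D$ such that
$$Q(V\in E)\le5\bar\psi(E)+o(1)\ \text{ uniformly in }E,\qquad K_*\ge(1-\varepsilon/2)K .\tag{9}$$

*Case 1.* Here $Y_s$ is an invertible linear image of $x$ plus independent Gaussian noise. Its covariance $C_s$ under $\Gamma$ is positive definite and continuous in $s$. Put $V_s=C_s^{-1/2}Y_s$, and let $D_s$ be the matrix multiplying $r$ in $V_s$. Then $\|D_s\|\le1$. When $x\sim\varphi_m$, the law of $V_s$ is $\psi_m$ with $D=D_s$.

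Under $\varphi_m$, the conditional law of $x$ given $V_s$ is Gaussian with covariance at most $I$. The $r$-block of this covariance is $\delta^2I-\delta^4D^\top\Sigma^{-1}D$. If $\lambda_1,\dots,\lambda_n$ are the eigenvalues of $D^\top D$, this block has eigenvalues $\delta^2e_i$, where
$$e_i=\frac{1-\lambda_i}{1-(1-\delta^2)\lambda_i}\in[0,1].$$
The sum $\sum_ie_i$ is continuous in $s$ and vanishes at $s=0$. If it equals $\varepsilon n/2$ at some time $s_*$, take $Y_*=Y_{s_*}$, $V=V_{s_*}$ and $D=D_{s_*}$.

Otherwise, adjoin an independent $\xi\sim\gamma$ under each of $P,Q,\Gamma$. Apply the same definitions to $Y_*=Y_1\cos\vartheta+\xi\sin\vartheta$. The sum equals $n$ at $\vartheta=\pi/2$, so some $\vartheta$ makes it $\varepsilon n/2$.

In both situations at least $\varepsilon n/4$ of the $e_i$ are at least $\varepsilon/4$. Since $\varepsilon\delta^2/4\ge64\eta^2/\varepsilon$, Lemma 1 applies to every conditional law of $x$ given $V$. By (5),
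$$Q(x\in\Omega,V\in E)=\sum_u\int_E\psi_{G(u)}(v)\,\Pr{}_{\varphi_{G(u)}}[x\in\Omega,\ \mathrm{seed}(x)=u\mid V=v]\,dv\le5\bar\psi(E).\tag{10}$$
This gives the first part of (9). The second follows from concavity of the logarithm:
$$K_*=\tfrac12\sum_i\log\big(1+(\delta^{-2}-1)(1-e_i)\big)\ge\sum_i(1-e_i)\log(1/\delta)=(1-\varepsilon/2)K.$$

*Case 2.* Take $s_*=S_0^{-4}d^{-2}$ and $V=Y_*=Y_{s_*}$. Let $Dm=(m,0)$, so that $\psi_m=\varphi_m$ and $K_*=K$. Put $Z=\int_0^{s_*}g\,dB$.

By Grönwall's inequality, $\mathbb E_Q|Y_s|^2=O(d)$ on $[0,s_*]$. Girsanov's theorem bounds the KL divergence of the law of $Y_*$ from that of $x+Z$ by $O(s_*S_0^4d)=O(1/d)$.

The covariance of $Z$ is at least $S_0^{-6}d^{-2}I$. So under $\varphi_m$ the posterior covariance of $x$ given $x+Z$ is at least $\frac12S_0^{-6}d^{-2}I\succeq\frac12d^2\eta^2I$. Lemma 1 applies, and the computation (10) holds for the observation $x+Z$. Finally, adding $Z$ changes each $\varphi_m$ by at most $\mathbb E|Z|/\delta=O(d^{-1/2})$ in total variation. This proves (9).

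**Step 2: splitting the likelihood ratio.** Add $s_*$, when it is defined, to the partition used in (8). Let $\mathcal F_*$ be generated by $Y_*$ and the Brownian increments after $s_*$. When $Y_*$ was formed from $Y_1$ and $\xi$, let $\mathcal F_*=\sigma(Y_*)$; there is then no later noise.

On $\mathcal F_*$, the density $W_*$ of $P$ is given by (7) with the time interval $[s_*,1]$, or by $\gamma(Y_*)$ in the last situation. Set
$$M_*=\frac{W_*\,|\det(\partial Y_*/\partial V)|}{\gamma(V)},\qquad\rho_*=\frac{q_V(V)}{\gamma(V)},$$
where $q_V$ is the density of $V$ under $Q$. Then $M_*$ has mean one when $V\sim\gamma$ and the later noise is an independent Brownian motion.

Moreover, $M_*/\rho_*$ is the density of $P$ with respect to $Q$ on $\mathcal F_*$, so it equals $\mathbb E_Q[M/\rho\mid\mathcal F_*]$. By Markov's inequality, with $Q$-probability at least $1-1/d$,
$$\log M\le\log\rho+\log M_*-\log\rho_*+\log d .\tag{11}$$

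**Step 3: using pseudorandomness.** Put $t=d^{2/3}$. Regularity gives $\mathbb E_Q\sup_s|Y_s|\le(Sd)^C$. So for a suitable $R=(Sd)^C$, the path stays in the ball of radius $R$ with $Q$-probability $1-o(1)$. Consider the events
$$\mathcal B=\{|V|^2<d-t\ \text{ or }\ \log M_*>t\},$$
$$\mathcal B'=\{|V|^2<d-2t\ \text{ or }\ \log M_*>2t\}\cap\{|Y_s|\le R\text{ at all times after the cut}\}.$$
We claim that a randomized circuit of size $(Sd/\eta)^C$, on input $m\in\mathcal S$, accepts with probability between $\Pr(\mathcal B')-o(1)$ and $\Pr(\mathcal B)+o(1)$. These probabilities are for $V\sim\psi_m$ and independent later noise.

In case 1, the states $Y_{s_i}$ and increments $\Delta B_i$ in $W_*$ are linear functions of $V$ and an independent standard Gaussian vector. The coefficients are bounded in terms of second moments under $\Gamma$. Those moments are at most $(Sd/\eta)^C$: they are bounded under $Q$, and the Cramér–Rao inequality gives $\mathrm{Cov}_q(x)\succeq(\eta/d)^CI$ because $q$ has Fisher information at most $(d/\eta)^C$.

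The divergence and determinant terms in $M_*$ are constants. Hard-wire them and the coefficients, and sample the Gaussians with accuracy $(Sd/\eta)^{-C}$. Since $a$ has size $S$, the circuit computes $|V|^2$ and $\log M_*$ within $1$ with probability $1-o(1)$. It tests the two inequalities at level $3t/2$.

In case 2, the circuit runs an Euler scheme $\hat Y$ from $V$ on a refinement of the partition, with mesh $h'$ and Gaussian increments $\int g\,d\hat B$. It rejects if an iterate has norm above $R+1$. Stop $Y$ and the interpolated $\hat Y$ when they leave the ball of radius $R+2$. By Girsanov's theorem and Pinsker's inequality, the stopped laws are within $(Sd/\eta)^C\sqrt{h'}$ in total variation, for every starting point. If no iterate is rejected, then for small $h'$ the interpolated path stays in that ball except with probability $o(1)$.

Now $W_*$ is a functional of the path, since $\Delta B_i=\int_{s_{i-1}}^{s_i} g^{-1}(dY-f\,ds)$. Along $\hat Y$, before stopping, this integral equals $\Delta\hat B_i$ up to a mean error of $(Sd/\eta)^C\sqrt{h'}$. The integral of $\nabla\cdot f$ is approximated to the same order by a Riemann sum of finite differences. Take $h'$ and the numerical accuracy to be sufficiently high powers of $\eta/(Sd)$, and use the same test as in case 1. This proves the claim.

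If $m\sim\nu$, then by (6) the law of $V$ is within $o(1)$ of $\gamma$. Gaussian concentration and Markov's inequality for $M_*$ give $\Pr(\mathcal B)=o(1)$. Since $G$ is pseudorandom, the circuit also accepts $G(u)$ with probability $o(1)$. So $\mathcal B'$ has probability $o(1)$ when $V\sim\bar\psi$.

The later noise has the same conditional law under $Q$, so (9) gives $Q(\mathcal B')=o(1)$. Hence, with $Q$-probability $1-o(1)$,
$$\log M_*\le2t,\qquad|V|^2\ge d-2t .\tag{12}$$

**Step 4: conclusion.** If $V\sim\psi_{G(u)}$, then with probability $1-o(1)$,
$$\bar\psi(V)\ge2^{-\ell}\psi_{G(u)}(V)\ge2^{-\ell}e^{K_*}(2\pi)^{-d/2}e^{-(d+t)/2}.$$
By (9), the resulting lower bound on $\bar\psi(V)$ also holds with $Q$-probability $1-o(1)$. In addition, $Q(q_V(V)<\bar\psi(V)/d)\le1/d$. Together with (12), these bounds give
$$\log\rho_*\ge K_*-\ell\log2-O(t).$$
By (4), $\log\rho\le K+O(t)$ with probability $1-o(1)$. Substituting in (11), with $Q$-probability $1-o(1)$,
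$$\log M\le K-K_*+\ell\log2+O(t)\le\tfrac23\varepsilon K+O(t).$$
Lemma 3 and (8) give $\mathrm{Gain}\le\frac23\varepsilon K+o(d)\le\varepsilon K$. The bound on the deficit follows from (4). ∎

### B.4 Proof of Theorem 3

Statement 2 implies statements 3 and 4 directly.

**Either 3 or 4 implies 1.** Suppose one-way functions exist. Take $\varepsilon=1/2$ and $b=1$, and take $\eta=d^{-A}$ with $A$ large enough for the relevant case of Theorem 2. Build $G$ from the generator in (F1), and take $H$ from Theorem 2. The resulting sequence $q$ is efficient.

A deficit of $o(d)$ implies $\mathrm{Gain}>K/2$ for all large $d$. By Theorem 2, polynomial-size circuits then distinguish the generator from uniform with advantage $1/d$ for all large $d$, and hence for all large $\ell$. This contradicts (F1).

**1 implies 2.** We bound the terms of (2). Write $Y_s=\alpha_sx+\sigma_s\xi$, with $\alpha_s=e^{-\omega s}$ and $\sigma_s^2=1-\alpha_s^2$. The term $D_{\rm KL}(q_1\|\gamma)$ is exponentially small, by convexity and the moment bound.

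The Fisher information of $q_s$ is at most $\alpha_s^{-2}$ times that of $q$. So we can choose $s_0$, a negative integer power of $d$, such that setting $a=0$ on $[0,s_0]$ costs at most $d^{-c}/3$. For $s\ge s_0$ we use
$$\nabla\log q_s(Y_s)=\big(\alpha_s\mathbb E[x\mid Y_s]-Y_s\big)/\sigma_s^2,\qquad\sigma_s^{-1}\le\mathrm{poly}(d).$$

Let $R$ be a large power of $d$. Below, $\mathrm{poly}(d)$ does not depend on $R$. Sample $q$ with $W_2$ error $R^{-3}$ and project onto the ball of radius $R$. By the eighth-moment bound, this gives an efficiently samplable $\tilde x$, coupled to $x$, with $|\tilde x|\le R$ and $\|x-\tilde x\|_{L^2}\le\mathrm{poly}(d)R^{-3}$.

Take $s$ uniform on $[s_0,1]$ and let $\mathsf O=(Y_s,s)$. Tile $\mathbb R^d\times[s_0,1]$ by cubes of side $R^{-4}$. Let $\tilde{\mathsf O}$ be uniform in the cube containing $(\alpha_s\tilde x+\sigma_s\xi,s)$. Given $\tilde x$, the density of the latter point has gradient of $L^1$ norm at most $\mathrm{poly}(d)R$, so averaging over cubes changes its law by at most $\mathrm{poly}(d)R^{-3}$. Replacing $\tilde x$ by $x$ costs the same on average.

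Thus $\mathsf O$ and $\tilde{\mathsf O}$ can be coupled, given $(x,\tilde x)$, to agree except with probability $\mathrm{poly}(d)R^{-3}$. For every estimator $\mathsf D$ bounded by $R$,
$$\big|\,\mathbb E|\mathsf D(\mathsf O)-x|^2-\mathbb E|\mathsf D(\tilde{\mathsf O})-\tilde x|^2\,\big|\le\mathrm{poly}(d)/R.\tag{13}$$
Taking $\mathsf D=\mathbb E[\tilde x\mid\mathsf O=\cdot\,]$ shows that the Bayes risk for $(\tilde x,\tilde{\mathsf O})$ exceeds that for $(x,\mathsf O)$ by at most $\mathrm{poly}(d)/R$.

A polynomial-size circuit samples $\tilde x$ and its cube within total variation $R^{-10}$. By (F2), another one samples $\tilde x$ given the cube, with average error $O(R^{-10})$. Average $R^3$ independent outputs and fix the best coins. This gives a polynomial-size function $\mathsf D$ of the cube, set to zero on cubes too distant for the sampler to produce, whose risk is within $O(1/R)$ of the Bayes risk. By (13) and orthogonality,
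$$\mathbb E\,\big|\mathsf D(\mathsf O)-\mathbb E[x\mid\mathsf O]\big|^2\le\mathrm{poly}(d)/R .$$

For $s\geq s_0$, let $a(y,s)$ be $g(\alpha_s\mathsf D-y)/\sigma_s^2$ times a product of cutoffs, as in Section 3, that vanishes near the faces of each cube and has relative margin $R^{-3}$. Then $a$ has polynomial size. The cutoff is active with probability at most $\mathrm{poly}(d)R^{-3}$, and the true score has fourth moment at most $\mathbb E|\xi|^4/\sigma_s^4$. So the part of (2) over $[s_0,1]$ is at most $\mathrm{poly}(d)/R$. Choose $R$ to make this at most $d^{-c}/3$. ∎

### B.5 Proof of Theorem 4

**(a)** Fix the tables and the algorithm's coins, and let $\mathcal F_i=\sigma(\zeta_L,\dots,\zeta_i)$. Let $M_i$ be the product of the conditional density ratios of $P$ to $\Gamma$ for $\zeta_L,\dots,\zeta_i$. Let $M_{<i}$ be the product of the remaining ratios, so that $M_0=M_iM_{<i}$.

Under $\Gamma$, the sequence $M_L,\dots,M_0$ is a nonnegative supermartingale with mean at most one, and $\mathbb E_\Gamma[M_{<i}\mid\mathcal F_i]\le1$. The variable $M_i$ uses only queries made in training and at steps $L,\dots,i+1$.

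Let $\Pi_i$ be the conditional law of $x$ given $\mathcal F_i$ under $\Gamma$. It depends on the tables only through training. Put $\rho_i=\int\rho\,d\Pi_i$. Then
$$\mathbb E_Q[M_{<i}\,\rho_i/\rho]=\mathbb E_\Gamma[M_{<i}\,\rho_i]\le1.$$
By Markov's inequality and a union bound, with $Q$-probability at least $1-d^{-2}$,
$$M_{<i}\le Ld^2\rho/\rho_i\quad\text{for all }1\le i\le L.\tag{14}$$

*A coupling.* Draw $m^*\sim\nu$ and $x\sim\varphi_{m^*}$ independently of $(G,H)$. Let $u^*=\mathrm{seed}(x)$, and let $G^*$ be $G$ with entry $u^*$ replaced by $m^*$.

Undoing the rotations $\pi H(\mathrm{cell}\,r)$ turns $k$ into a standard Gaussian $w$ that is independent of $(G,H,m^*,r)$, and $u^*=\mathrm{sgn}(w)$. Therefore $(G^*,H)$ has the law of the tables, and $x$ is generated from them by (3) with the cutoffs removed. By (5), the triple $(G^*,H,x)$ is within $O(d^{-2})$ in total variation of tables together with a data sample.

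Run training, encoding and the decoder's computations twice, with the same $x$ and the same coins. The *real* run uses $(G^*,H)$ and the *ideal* run uses $(G,H)$. They coincide until $G$ is queried at $u^*$. In the ideal run, $x$ is independent of the tables and has law within $O(d^{-2})$ of $\gamma$, by (6).

*Events in the ideal run.* Each of the following holds with probability $1-O(d^{-2})$.

1. Training does not query $G(u^*)$. Indeed, $u^*$ is uniform and independent of training, and $N2^{-\ell}\le d^{-2}$.

2. $G(u^*)$ is not queried before $H(\mathrm{cell}\,r)$. Condition on everything except that entry of $H$. This fixes the queries that precede it and leaves $u^*$ uniform.

3. $\max_iM_i\le d^2$, by the maximal inequality.

4. Whenever $G(u)$ is queried at step $i$ after a query of $H(c)$, the set
$$E_{c,u}=\{x'\in\Omega:\ \mathrm{cell}(r')=c,\ \mathrm{sgn}(k')=u\oplus H(c)\}$$
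either does not contain $x$ or has $\Pi_i(E_{c,u})\ge(Nd)^{-2}$. To see this, fix one of the at most $N^2$ pairs of positions in the query sequence. Given the tables and the algorithm's coins, the step $i$ is a stopping time and the set is known at that time. Under $\Gamma$, the probability that the set contains $x$ while having posterior mass below $(Nd)^{-2}$ is at most $(Nd)^{-2}$.

We may also assume (14) in the real run, that $x\in\Omega$, and that $|r|$ and $|r-m^*|/\delta$ are at most $2\sqrt n$. The total failure probability remains $O(d^{-2})$.

*Bounding the real run.* If $G(u^*)$ is never queried, the runs agree and $M_0\le d^2$. Otherwise, let $\tau$ be the step at which it is first queried. The runs have the same $M_\tau$ and $\Pi_\tau$. By items 2 to 4, $M_\tau\le d^2$, and the set $E=E_{\mathrm{cell}(r),u^*}$ has $\Pi_\tau(E)\ge(Nd)^{-2}$.

For $x'\in E$, the real density ratio satisfies
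$$\log\rho(x')=K-\frac{|r'-m^*|^2}{2\delta^2}+\frac{|r'|^2}2,$$
and $|r'-r|\le\eta\sqrt n$. Hence
$$\log\rho(x)-\log\rho(x')\le\frac{2n\eta}\delta+\frac{n\eta^2}{2\delta^2}+2n\eta\le\frac{4n\eta}\delta .$$
Integrating over $E$ gives $\rho_\tau\ge(Nd)^{-2}e^{-4n\eta/\delta}\rho(x)$. By (14),
$$\log M_0\le2\log N+\log L+4n\eta/\delta+6\log d .$$
Lemma 3 with $\beta=O(d^{-2})$ completes the proof of (a).

**(b)** The law $P$ of Appendix A is a hierarchical VAE with a frozen encoder. Take $\zeta_L=Y_1$, and let $\zeta_{i-1}$ be the Brownian increments on $[s_{i-1},s_i]$. Step $i$ evaluates $a$ once, so there are at most $N(L+1)$ queries, with $L=(Sd)^C$. The first inequality follows from (a) and (8). For the second, note that $2\log N+C\log(Sd)\le2\ell\log2\le\varepsilon K/3$ and $4n\eta/\delta\le\varepsilon n/4\le\varepsilon K/2$.

**(c)** Let $\zeta_0=x$, and obtain $\zeta_1$ by multiplying $k_1,\dots,k_j$ by independent random signs. Use the prior $\gamma$. Let the decoder specify the posterior of $x$ under $q$, which is supported on $2^j$ points and takes one query to $H$ and $2^j$ queries to $G$. Under $\Gamma$, $\zeta_1\sim\gamma$ and the posterior is uniform. So the expected gain is $j\log2$ minus the conditional entropy of $x$ given $\zeta_1$ and the tables.

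Removing the cutoffs changes the law by $O(d^{-2})$. The candidates then have distinct seeds, whose centers are independent with law $\nu$. The density of $\nu$ is at most twice that of the unconditioned Gaussian. The rule that picks the center nearest to $r$ therefore errs with probability at most
$$2^j\,\mathbb E_{m,m'\sim\nu}\,e^{-|m-m'|^2/(8\delta^2)}\le4\cdot2^\ell\Big(1+\frac{1-\delta^2}{2\delta^2}\Big)^{-n/2}\le4\cdot2^{n/6}(2/5)^{n/2}.$$
The total error probability is $O(d^{-2})$. By Fano's inequality, the conditional entropy is at most $\log2+o(1)$. ∎
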